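# Speed Limits for the Scale Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

The correlation between two spatial variables depends on the size of the zones over which they are averaged. We ask how fast it can change when a zone of fixed shape is enlarged, assuming only that the fields are stationary and isotropic. For convex zones in the plane we prove three groups of results.

(A) Squares, regular hexagons and discs give no control: any two correlations in $(-1,1)$ can occur at any two different scales, however close. We determine the convex shapes for which control fails.

(B) For every other convex shape, enlargement by a factor $\lambda$ changes the Fisher transform of the correlation by at most $\frac32\log\lambda+O(1)$, and $\frac32$ is sharp. We give a necessary and sufficient condition for the worst-case change to vanish as $\lambda\to1$.

(C) Triangles obey a speed limit: the change is at most $C\log\lambda$, with one constant for all triangles and all fields. A convex polygon has a speed limit exactly when no segment joins two of its sides at right angles to both. No centrally symmetric or $C^2$ convex zone has one.

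The main tool is a pointwise asymptotic formula for the circular mean of $|\hat{\mathbf 1}_A|^2$, valid for every planar convex body $A$. It also removes all smoothness assumptions from the Travaglini–Tupputi classification in lattice point discrepancy.

**Keywords:** modifiable areal unit problem; scale effect; change of support; Porod's law; double normals; average Fourier decay

## 1 Introduction

### 1.1 The problem

Suppose two variables have correlation $0.9$ on a grid of mesh 1 km. Can their correlation be $-0.9$ on a grid of mesh 1.01 km? Neither grid has been chosen by looking at the data, and both numbers are population quantities, free of sampling error.

Huang (2026) calls such a quantity a design-level zonal correlation. That paper bounds it by the coherence of the fields and finds its limits for very small and very large zones. We study whether its value at one scale restricts its value at another.

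### 1.2 What is known and what is missing

For a fixed pair of fields, the zonal correlation is continuous in the scale wherever it is defined. This gives no usable bound when the fields are unknown. The bounds of Huang (2026, Theorem 8.9 and Proposition 8.16) require the coherence or the within-zone variance shares. We seek bounds that require only the shape of the zone. Three questions arise.

**Is the change between two scales bounded?** We measure it after the Fisher transform, so that a finite bound is a real restriction.

**Is the change small when the scales are close?** This asks for continuity that is uniform over all fields.

**Is the rate of change bounded?** If so, finitely many scales determine the correlation curve on a compact range of positive scales to any prescribed accuracy.

### 1.3 Approach

A zone acts on isotropic fields through a radial filter $g$. The worst-case change between scales $T$ and $\lambda T$ is half the oscillation in $r$ of $\log(g(\lambda r)/g(r))$. We therefore need $g$ at every large frequency, and estimates averaged over frequency do not suffice. We show that $r^3g(r)$ is asymptotically a constant minus an interference term produced by the *double normals* of the zone, the chords perpendicular to supporting lines at both ends.

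### 1.4 Main results

Let $A\subset\mathbb R^2$ be a convex body, that is, a compact convex set with interior points. Let $\rho(T)$ be the correlation of the averages of two jointly stationary and isotropic fields over $TA$, and let $\rho(0)$ be their fine-scale correlation. Put $z=\operatorname{artanh}\rho$ and, for $\lambda>1$,
$$
\Omega(\lambda)=\sup|z(\lambda T)-z(T)|,\qquad \mathfrak s(A)=\sup_{\lambda>1}\frac{\Omega(\lambda)}{\log\lambda}.
$$
The first supremum runs over all fields and all $T>0$ for which both correlations are defined and lie in $(-1,1)$. The zone **has a speed limit** if $\mathfrak s(A)<\infty$.

Call $A$ **resonant** if it is centrally symmetric, its extreme points lie on a circle, and one of the following holds:

- the set of extreme points has length zero;
- $4$ divides $n_0$ in every finite integer relation $n_0D+\sum_jn_jw_j=0$, where $D$ is the diameter and the $w_j$ are the distances between opposite edges.

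Rectangles, regular hexagons and discs are resonant.

**Main Theorem (three levels of control).**

**(A) Resonant zones: complete indeterminacy.** If $A$ is resonant, then for all positive scales $(T_1,\dots,T_n)$ outside a countable union of hyperplanes, $(\rho(0),\rho(T_1),\dots,\rho(T_n))$ takes every value in $(-1,1)^{n+1}$. For the square, the regular hexagon, and every zone whose filter has a zero (such as the disc), $(\rho(T),\rho(\lambda T))$ takes every value in $(-1,1)^2$ for *every* $\lambda>1$ (Theorem 5.3).

**(B) All other zones: a sharp logarithmic bound.** If $A$ is not resonant and its filter has no zero, then
$$\tfrac32\log\lambda\le\Omega(\lambda)\le\tfrac32\log\lambda+C_A .$$
Moreover, $\Omega(\lambda)\to0$ as $\lambda\downarrow1$ if and only if an explicit measure on the lengths of the double normals has a Fourier transform vanishing at infinity (Theorem 5.4).

**(C) Speed limits: triangles and their relatives.** The supremum of $\mathfrak s(A)$ over all triangles is finite. A convex polygon has a speed limit if and only if no two of its sides are joined by a segment perpendicular to both. A convex body that is centrally symmetric or has $C^2$ boundary has no speed limit (Theorems 6.1–6.3).

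In particular, a regular $n$-gon has a speed limit when $n$ is odd and is resonant when $n$ is even.

### 1.5 Organization

Earlier work is discussed in Section 2, and Section 3 reduces the problem to the filter. The asymptotic formula is proved in Section 4. Parts (A) and (B) follow in Section 5 and part (C) in Section 6. Section 7 discusses consequences and limitations.

## 2 Related work

### 2.1 Average decay of Fourier transforms

Podkorytov (1991) proved $g(r)=O(r^{-3})$ for planar convex bodies by bounding the Fourier transform with chord lengths. We use that idea in Section 4.1. Brandolini & Travaglini (2021) and Beretti (2024) obtained lower bounds after averaging over dilations. Beretti also relates angular averages of squared chord lengths to lengths of boundary arcs, and Lemma 4.2(a) is an estimate of that kind.

Without dilation averaging, the bound $g(r)\ge cr^{-3}$ holds for triangles and fails for squares (Brandolini, Colzani & Travaglini 1997). The closest work to ours is Travaglini & Tupputi (2016): among convex polygons, the bound fails exactly for the centrally symmetric ones inscribed in a circle. Using a theorem of Brandolini, Rigoli & Travaglini (1998), they also classify the piecewise smooth convex bodies with exceptionally small lattice point discrepancy.

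### 2.2 Small-angle scattering and the Pompeiu problem

In scattering theory, the proportionality of the high-frequency intensity to the boundary measure is Porod's law (Porod 1951). Oscillating corrections from parallel pieces of a piecewise smooth interface are known there (Ciccariello 1985), as is their connection with singularities of the chord length distribution.

A zone whose filter has a zero fails the Pompeiu property. This cannot happen for polygons (Brown, Schreiber & Taylor 1973). Guo (2026) gives convex planar counterexamples to the Pompeiu conjecture, so we keep positivity of the filter as a separate hypothesis.

### 2.3 Position of this paper

To our knowledge, the quantities $\Omega$ and $\mathfrak s$ have not been studied. Theorem 4.1 gives the oscillating Porod law for all planar convex bodies, including those with infinitely many edges or singular curvature. Theorem 5.2 and Corollary 5.5 extend both classifications of Travaglini & Tupputi to that generality. Part (C) concerns the logarithmic derivative of $g$, which decay estimates do not control.

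## 3 Setting and preliminaries

### 3.1 Fields, zones and filters

Fields are centred, jointly measurable and jointly weakly stationary, with continuous covariances. Isotropic means that all covariances and cross-covariances are rotation invariant. Write $e_\theta=(\cos\theta,\sin\theta)$, $e_\theta^\perp=e_{\theta+\pi/2}$ and $\hat{\mathbf 1}_A(\omega)=\int_Ae^{-ix\cdot\omega}dx$. The zone $A$ has area $|A|$, perimeter $P$ and diameter $D$. Its **filter** and **rescaled filter** are
$$
g(r)=\frac1{2\pi|A|^2}\int_0^{2\pi}|\hat{\mathbf 1}_A(re_\theta)|^2d\theta,\qquad \Phi(r)=\tfrac12|A|^2r^3g(r).
$$
The function $g$ is non-negative and real analytic, with $g(0)=1$.

By the block covariance formula (Huang 2026, Lemmas 8.4 and 8.6), the two averages over $TA$ have covariance matrix
$$
\Sigma(T)=\int_{[0,\infty)}g(Tr)\,\mathsf M(dr).\tag{3.1}
$$
Here $\mathsf M$ is the image under $\omega\mapsto|\omega|$ of the real part of the spectral matrix. It is a finite measure with positive semi-definite values. The same formula holds for anisotropic fields if the zone is given an independent uniform rotation. A **design** is a finite mixture of shapes, and its filter is the corresponding mixture of filters.

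Every finite sum $\mathsf M=\sum_jM_j\delta_{r_j}$ with $M_j\succeq0$ and $r_j>0$ comes from isotropic fields. Indeed, take $\sum_jM_j^{1/2}(U_j,V_j)^\top$, where the $U_j,V_j$ are independent waves $\sqrt2\cos(r_jx\cdot e_\alpha+\beta)$ with independent uniform angles $\alpha,\beta$.

**Standard results used without proof.** Besides textbook real and Fourier analysis, we use the following.

- **(S1)** The basic properties of support functions and boundary measures recalled in Section 4.1 (Schneider 2014).
- **(S2)** The measure $dL=dp\,d\varphi$ on lines, with direction $\varphi\in[0,\pi)$ and signed distance $p$ from the origin, gives mass $P$ to the lines meeting $A$. In terms of the endpoints of the chord, $dL=\ell^{-1}\sin\alpha\sin\alpha'\,ds\,ds'$, where $\ell$ is its length and $\alpha,\alpha'$ are its angles with the boundary (Santaló 1976).
- **(S3)** The recurrences and large-argument expansions of Bessel functions. The function $H(x)=\int_0^xJ_2$ is positive for $x>0$ (Cooke 1937). Since $H(x)\sim x^3/24$ at $0$ and $H(\infty)=1$, it is comparable to $\min(x^3,1)$.
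- **(S4)** Kronecker's theorem. Given finitely many reals $x_j,\alpha_j$, some sequence $r\to\infty$ has $rx_j\to\alpha_j\pmod{2\pi}$ for all $j$ if and only if every integer relation $\sum n_jx_j=0$ implies $\sum n_j\alpha_j\in2\pi\mathbb Z$.
- **(S5)** The filter of a convex polygon has no zero (Brown, Schreiber & Taylor 1973).

### 3.2 The exact two-scale range

Fix $\lambda>1$. Let $q_-$ and $q_+$ be the infimum and supremum of $g(\lambda r)/g(r)$ over the $r>0$ with $g(r)g(\lambda r)>0$. Letting $r\to0$ shows that $q_-\le1\le q_+$.

**Theorem 3.1 (two-scale range).** We have $\Omega(\lambda)=\frac12\log(q_+/q_-)$. For each $T>0$, every pair $(z,z')$ with $|z-z'|<\Omega(\lambda)$ occurs as $(z(T),z(\lambda T))$.

Thus $2\Omega(\lambda)$ is Hilbert's projective distance between the two filters.

*Proof.* For the upper bound we may assume $0<q_-\le q_+<\infty$. The zeros of $g$ are isolated, so $q_-g(r)\le g(\lambda r)\le q_+g(r)$ for all $r$. By (3.1), the matrices $\Sigma=\Sigma(T)$ and $\Sigma'=\Sigma(\lambda T)$ satisfy $q_-\Sigma\preceq\Sigma'\preceq q_+\Sigma$. The eigenvalues $\mu_1,\mu_2$ of $\Sigma^{-1}\Sigma'$ therefore lie in $[q_-,q_+]$. Computing the trace and determinant gives
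$$
\cosh\Big(\tfrac12\log\frac{\mu_1}{\mu_2}\Big)
=\frac{\Sigma_{11}\Sigma'_{22}+\Sigma_{22}\Sigma'_{11}-2\Sigma_{12}\Sigma'_{12}}{2\sqrt{\det\Sigma\,\det\Sigma'}}
\ge\frac{1-\rho\rho'}{\sqrt{(1-\rho^2)(1-\rho'^2)}}=\cosh(z-z'),
$$
by the arithmetic–geometric mean inequality. This proves the upper bound.

Conversely, suppose $e^{2|z-z'|}<q_+/q_-$. Choose admissible $r_1,r_2$ whose ratios $q_i=g(\lambda r_i)/g(r_i)$ satisfy $q_2/q_1>e^{2|z-z'|}$. Put
$$
\Sigma=\begin{pmatrix}\cosh z&\sinh z\\ \sinh z&\cosh z\end{pmatrix},\qquad
\Sigma'=\sqrt{q_1q_2}\begin{pmatrix}\cosh z'&\sinh z'\\ \sinh z'&\cosh z'\end{pmatrix}.
$$
Both have eigenvectors $(1,\pm1)$, and comparing eigenvalues gives $q_1\Sigma\preceq\Sigma'\preceq q_2\Sigma$. The measure
$$
\mathsf M=\frac{q_2\Sigma-\Sigma'}{(q_2-q_1)g(r_1)}\,\delta_{r_1/T}+\frac{\Sigma'-q_1\Sigma}{(q_2-q_1)g(r_2)}\,\delta_{r_2/T}
$$
has $\Sigma(T)=\Sigma$ and $\Sigma(\lambda T)=\Sigma'$. ∎

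**Corollary 3.2 (speed as an oscillation).** If $g$ has a zero, then $\Omega(\lambda)=\infty$ for all $\lambda>1$. Otherwise
$$
\mathfrak s=\frac12\Big(\sup_{r>0}\frac{rg'(r)}{g(r)}-\inf_{r>0}\frac{rg'(r)}{g(r)}\Big).
$$

*Proof.* If $r_0$ is the first zero, letting $r\uparrow r_0/\lambda$ gives $q_-=0$. If $g>0$, the quantity $\log(g(\lambda r)/g(r))/\log\lambda$ is an average of $tg'(t)/g(t)$ over $[r,\lambda r]$. It tends to $rg'(r)/g(r)$ as $\lambda\downarrow1$. ∎

Both results hold for designs, with the same proofs.

### 3.3 The chord formula

Let $\gamma(t)$ be the mean over $\theta$ of $|A\cap(A+te_\theta)|$. Put $\Theta(x)=\int_0^xvJ_1(v)\,dv$. The Bessel recurrences give $\Theta(x)=\int_0^x(x-v)vJ_0(v)\,dv$ and $x^{-1}\int_0^x\Theta=H(x)$.

**Lemma 3.3 (chord formula and averaged Porod law).** We have
$$
\pi\gamma(t)=\int(\ell-t)_+\,dL,\qquad \Phi(r)=\int\Theta(r\ell)\,dL.\tag{3.2}
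$$
For each $\varepsilon>0$, the mean of $\Phi$ over $[R,(1+\varepsilon)R]$ tends to $P$ as $R\to\infty$.

*Proof.* Slicing parallel to $e_\theta$ gives the first formula. Since $|\hat{\mathbf 1}_A|^2$ is the Fourier transform of $x\mapsto|A\cap(A+x)|$,
$$
|A|^2g(r)=2\pi\int_0^\infty\gamma(t)J_0(rt)\,t\,dt.\tag{3.3}
$$
Substituting the first formula gives the second. Hence $R^{-1}\int_0^R\Phi=\int H(R\ell)\,dL\to P$ by dominated convergence. Subtracting the integrals up to $R$ and $(1+\varepsilon)R$ proves the last claim. ∎

## 4 Convex zones at high frequency: a pointwise Porod law

### 4.1 Statement and a splitting of the transform

Let $h(\theta)=\max_Ax\cdot e_\theta$ be the support function and $w(\theta)=h(\theta)+h(\theta+\pi)$ the width. The **depth** of $x$ is $d(x,\theta)=h(\theta)-x\cdot e_\theta$. The points of $A$ of depth zero form the **face** $A_\theta$, which is a point or an edge.

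For a Borel set $E$ of directions, let $S(E)$ be the length of $\bigcup_{\theta\in E}A_\theta$. Then $S=h''+h$ as distributions, $S$ has mass $P$, and $S$ determines $A$ up to translation. Let $f$ be the density of its absolutely continuous part.

Let $I(\theta)$ and $I^*(\theta)$ be the images of $A_\theta$ and $A_{\theta+\pi}$ under $x\mapsto x\cdot e_\theta^\perp$. We have $I(\theta)=[h'(\theta-),h'(\theta+)]$ and $I^*(\theta)=-I(\theta+\pi)$. The directions of the double normals form the closed set
$$
Z=\{\theta:I(\theta)\cap I^*(\theta)\ne\varnothing\}=\{\theta:w'(\theta-)\le0\le w'(\theta+)\}.
$$
Let $m(\theta)$ be the length of $I(\theta)\cap I^*(\theta)$. Define two finite measures on $(0,\infty)$:
$$
\nu_0=\sum_{\theta\in[0,2\pi)}m(\theta)\,\delta_{w(\theta)},\qquad
\nu_1=\int_Z\sqrt{f(\theta)f(\theta+\pi)}\;\delta_{w(\theta)}\,d\theta .
$$
They record, respectively, straight and curved parts of the boundary that face each other.

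**Theorem 4.1 (pointwise Porod law).** For every planar convex body, $\Phi(r)=\Psi(r)+o(1)$ as $r\to\infty$, where
$$
\Psi(r)=P-\int\cos(rw)\,\nu_0(dw)-\int\sin(rw)\,\nu_1(dw).
$$

**Example.** For the unit square, $\Psi(r)=4(1-\cos r)$. For the unit disc, $\Psi(r)=2\pi(1-\sin2r)$, in agreement with the exact formula $\Phi(r)=2\pi^2rJ_1(r)^2$.

We first separate the contributions of opposite sides of $A$. Let $c(\theta,u)$ be the length of the chord at depth $u$. It is concave on $[0,w(\theta)]$ and zero elsewhere. The function $b(\theta,u)=\sup_{v\le u}c(\theta,v)$ is concave and non-decreasing on $[0,\infty)$. Put
$$
B_r(\theta)=\int_{[0,\infty)}e^{iru}\,d_ub(\theta,u),
$$
including the jump of $b$ at $0$. By unimodality,
$$c(\theta,u)=b(\theta,u)+b(\theta+\pi,w(\theta)-u)-\max_vc(\theta,v).$$
Integration by parts therefore gives
$$
\hat{\mathbf 1}_A(re_\theta)=\frac ir\,e^{-irh(\theta)}\Big(B_r(\theta)-e^{irw(\theta)}\,\overline{B_r(\theta+\pi)}\Big).
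$$
Consequently
$$
\Phi(r)=\mathcal D(r)-\operatorname{Re}\int_0^{2\pi}Q_r\,d\theta,\tag{4.1}
$$
where
$$
\mathcal D(r)=\frac r{2\pi}\int_0^{2\pi}|B_r|^2d\theta,\qquad Q_r(\theta)=\frac r{2\pi}e^{-irw(\theta)}B_r(\theta)B_r(\theta+\pi).
$$
For $u>U>0$, the derivative $\partial_ub$ is non-increasing, eventually zero, and at most $b(\theta,U)/U$. Hence
$$
\Big|\int_{(U,\infty)}e^{iru}\,d_ub\Big|\le\frac{2b(\theta,U)}{rU},\qquad |B_r(\theta)|\le3b(\theta,1/r).\tag{4.2}
$$

### 4.2 Caps

The functions $Q_r$ can concentrate on sets of small measure, so their pointwise behaviour does not determine their integrals. We control the concentration by a majorant whose mass can be accounted for exactly.

For all but countably many $\theta$, the face $A_\theta$ is a point $x_\theta$. For these $\theta$, call $t=(x-x_\theta)\cdot e_\theta^\perp$ the **offset** of $x$. Let $[-t_-,t_+]$ be the range of offsets on the cap $\{x\in A:d(x,\theta)\le\delta\}$, and put
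$$V_\delta(\theta)=\frac{t_+^2+t_-^2}{4\delta}.$$
Since $b(\theta,\delta)\le t_++t_-$,
$$
b(\theta,\delta)^2\le8\delta V_\delta(\theta),\qquad r|B_r(\theta)|^2\le72\,V_{1/r}(\theta).\tag{4.3}
$$

**Lemma 4.2 (mass of the majorant).**

(a) For all $\delta>0$, $\int V_\delta\le P$. For closed $E$, $\limsup_{\delta\to0}\int_EV_\delta\le S(E)$.

(b) For almost every $\theta$, $V_{1/r}(\theta)\to f(\theta)$ and $\sqrt r\,B_r(\theta)\to e^{i\pi/4}\sqrt{2\pi f(\theta)}$ as $r\to\infty$.

(c) For every $\theta_0$ and $N>0$,
$$\liminf_{r\to\infty}\int_{|\theta-\theta_0|\le N/r}V_{1/r}\,d\theta\ge S(\{\theta_0\})-\frac1{2N}.$$

*Proof.* (a) Let $n$ be the outer unit normal. The part of $\partial A$ where $n\cdot e_\theta>0$ is a graph over the offset, and its portion over $(-t_-,t_+)$ lies in the cap. Also $\partial_\theta d(x,\theta)=-t$. Therefore
$$
2\delta V_\delta(\theta)=\int_{-t_-}^{t_+}|t|\,dt\le\int_{\partial A}|\partial_\theta d|\;\mathbf 1\{d\le\delta,\ n\cdot e_\theta>0\}\,ds.
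$$
Fix $x\in\partial A$ with normal $e_\alpha$. For $0\le\epsilon\le\pi/2$,
$$
d(x,\alpha+\epsilon)=\max_{y\in A}\big[(y-x)\cdot e_\alpha^\perp\,\sin\epsilon+(y-x)\cdot e_\alpha\,\cos\epsilon\big].
$$
The coefficient of $\cos\epsilon$ is non-positive, and $y=x$ gives the value zero. We may thus restrict the maximum to points for which the coefficient of $\sin\epsilon$ is non-negative. It follows that the depth is non-decreasing in $\epsilon$. The same holds on the other side of $\alpha$.

For fixed $x$, the integrand above therefore has $\theta$-integral at most $2\delta$. By Fubini's theorem,
$$
\int_EV_\delta\le\operatorname{length}\{x\in\partial A:\min_{\theta\in E}d(x,\theta)\le\delta\}.
$$
The right side is at most $P$ and decreases to $S(E)$ as $\delta\downarrow0$.

(b) Take $\theta$ at which the distribution function of $S$ has derivative $f=f(\theta)$. The far end of $A_{\theta+\epsilon}$ has offset and depth
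$$
\int_{(\theta,\theta+\epsilon]}\cos(\alpha-\theta)\,S(d\alpha)=f\epsilon+o(\epsilon),\qquad
\int_{(\theta,\theta+\epsilon]}\sin(\alpha-\theta)\,S(d\alpha)=\tfrac12f\epsilon^2+o(\epsilon^2),
$$
and similarly on the other side.

If $f>0$, monotonicity along the boundary gives $t_\pm\sim\sqrt{2f\delta}$ and $b(\theta,\delta)\sim2\sqrt{2f\delta}$. If $f=0$, the supporting lines with normals $e_{\theta\pm\epsilon}$ give $t_\pm\le o(\epsilon)+\delta\cot\epsilon$. Taking $\epsilon=K\sqrt\delta$ and then $K$ large shows that $t_\pm$ and $b(\theta,\delta)$ are $o(\sqrt\delta)$.

In both cases $V_\delta\to f$ and $\sqrt r\,b(\theta,u/r)\to2\sqrt{2fu}$. By (4.2), depths beyond $U/r$ contribute $O(U^{-1/2})$ to $\sqrt rB_r$ in the limit. Hence
$$\sqrt rB_r(\theta)\to\sqrt{2f}\int_0^\infty u^{-1/2}e^{iu}du=e^{i\pi/4}\sqrt{2\pi f}.$$

(c) Let $l=S(\{\theta_0\})$ and $\theta=\theta_0+\xi/r$, say with $\xi>0$. The counterclockwise end of $A_{\theta_0}$ has depth at most $(\xi/r)S((\theta_0,\theta])=o(1/r)$ in direction $\theta$. Moving a distance $y\le l$ back along the face adds $y\sin(\xi/r)$ to the depth and gives an offset at most $-y\cos(\xi/r)$. Thus $\liminf t_-\ge\min(l,1/\xi)$ for $\delta=1/r$. The case $\xi<0$ is symmetric. By Fatou's lemma, the lower limit in (c) is at least
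$$\frac14\int_{-N}^N\min(l,1/|\xi|)^2d\xi\ge l-\frac1{2N}.\qquad∎$$

**Lemma 4.3 (no singular continuous mass on double normals).** We have
$$S(Z)=\int_Zf\,d\theta+\sum_{\theta\in Z}S(\{\theta\}).$$

*Proof.* Since $S\le w''+w$, any $\theta<\theta'$ in $Z$ satisfy
$$
S((\theta,\theta'))\le w'(\theta'-)-w'(\theta+)+\int_\theta^{\theta'}w\le D(\theta'-\theta).
$$
So for every interval $J$, the non-atomic part of $S$ gives $Z\cap J$ mass at most $D|J|$. Its restriction to $Z$ is therefore absolutely continuous. ∎

### 4.3 The diagonal and interference terms

**Lemma 4.4 (diagonal term).** $\mathcal D(r)\to P$ as $r\to\infty$.

*Proof.* Let $0<\varepsilon<1$, $R\le r\le(1+\varepsilon)R$ and $U=\varepsilon^{-1/2}/R$. Splitting at depth $U$ and using (4.2) gives
$$
|B_r-B_R|\le\Big(\varepsilon RU+\frac4{RU}\Big)b(\theta,U)=5\sqrt\varepsilon\,b(\theta,U).
$$
By (4.3) and Lemma 4.2(a), $R\int|B_r-B_R|^2\le200P\sqrt\varepsilon$, and $\sqrt rB_r$ is bounded in $L^2$. Replacing $\sqrt rB_r$ by $\sqrt RB_R$ throughout (4.1) thus costs $O(\varepsilon^{1/4})$.

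Now average over $r$. The mean of $e^{-irw(\theta)}$ is $O(1/(\varepsilon R))$ uniformly in $\theta$. So the mean of $\Phi$ equals $\mathcal D(R)+O(\varepsilon^{1/4})+O(1/(\varepsilon R))$. Let $R\to\infty$, apply Lemma 3.3, and then let $\varepsilon\to0$. ∎

**Lemma 4.5 (localization of the interference).**

(a) If $\chi$ is smooth and its support misses $Z$, then $\int\chi Q_r\to0$.

(b) For fixed $\theta_0$ and $N$,
$$\int_{|\theta-\theta_0|\le N/r}Q_r\,d\theta=e^{-irw(\theta_0)}m_N(\theta_0)+o(1),$$
where $m_N(\theta_0)$ does not depend on $r$ and tends to $m(\theta_0)$ as $N\to\infty$.

*Proof.* Fix $\theta_0$ and $0<\eta<\frac14\min w$. Let $\mathcal C$ and $\mathcal C^*$ be the boundary arcs of depth at most $\eta$ in directions $\theta_0$ and $\theta_0+\pi$. We claim that, uniformly for $\theta$ near $\theta_0$,
$$
e^{-irh(\theta)}B_r(\theta)=\int_{\mathcal C}e^{-irx\cdot e_\theta}\,n\cdot e_\theta\,ds+O(1/r).\tag{4.4}
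$$
Put $U=\eta/2$. On $(0,U)$ the function $\partial_u(b-c)=\max(-\partial_uc,0)$ is monotone and at most $D/(w-U)$. Together with (4.2), this gives
$$
B_r(\theta)=\int_{[0,U]}e^{iru}d_uc+O(1/r)=\int_{\partial A\cap\{d\le U\}}e^{ird(x,\theta)}\,n\cdot e_\theta\,ds+O(1/r).
$$
For $\theta$ near $\theta_0$, the arc $\mathcal C$ consists of this last arc and two side arcs with depths in $[U,2\eta]$. Parametrize a side arc by depth. Then $n\cdot e_\theta\,ds=\tau'(u)\,du$, where $\tau(u)=\pm x\cdot e_\theta^\perp$ is concave on $[0,w]$. On $[U,2\eta]$ the derivative $\tau'$ is monotone and uniformly bounded, so each side arc contributes $O(1/r)$. This proves (4.4).

Multiply (4.4) by its counterpart for $\theta+\pi$. Near $\theta_0$ we get
$$
Q_r(\theta)=-\frac r{2\pi}\int_{\mathcal C}\int_{\mathcal C^*}e^{-ir(x-y)\cdot e_\theta}\,(n(x)\cdot e_\theta)(n(y)\cdot e_\theta)\,ds_y\,ds_x+\mathcal E_r(\theta).\tag{4.5}
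$$
The error is $O(|B_r(\theta)|+|B_r(\theta+\pi)|+1/r)$. Its $L^1$ norm is $O(r^{-1/2})$ by (4.3) and Lemma 4.2(a).

(a) Suppose $\theta_0\notin Z$. For small $\eta$ and $\theta$ near $\theta_0$, the phase derivative $(x-y)\cdot e_\theta^\perp$ stays away from zero on $\mathcal C\times\mathcal C^*$. If $\chi$ is supported near $\theta_0$, two integrations by parts in $\theta$ show that the main term of (4.5) contributes $O(1/r)$. A partition of unity gives (a).

(b) Put $\theta=\theta_0+\xi/r$. The integral in (4.4), multiplied by $e^{irh(\theta_0)}$, equals
$$
\int_{\mathcal C}e^{ird(x,\theta_0)}e^{-i\xi x\cdot e_{\theta_0}^\perp}\,n\cdot e_{\theta_0}\,ds+O(1/r).
$$
The face contributes $\hat{\mathbf 1}_{I(\theta_0)}(\xi)$. The rest tends to zero by the Riemann–Lebesgue lemma in the depth variable. The arc $\mathcal C^*$ likewise gives the conjugate of $\hat{\mathbf 1}_{I^*(\theta_0)}(\xi)$. Bounded convergence proves the formula with
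$$
m_N(\theta_0)=\frac1{2\pi}\int_{-N}^N\hat{\mathbf 1}_{I(\theta_0)}\,\overline{\hat{\mathbf 1}_{I^*(\theta_0)}}\,d\xi .
$$
This tends to $m(\theta_0)$ by Plancherel's theorem. ∎

### 4.4 Proof of Theorem 4.1

It suffices to work along an arbitrary sequence $r\to\infty$. Fix $\varepsilon>0$.

**Step 1: restriction to a neighbourhood of $Z$.** Choose a closed neighbourhood $E$ of $Z$ with $S(E)\le S(Z)+\varepsilon$. Choose a smooth $\chi$ with values in $[0,1]$, supported in $E$ and equal to $1$ near $Z$. Lemma 4.5(a) gives $\int(1-\chi)Q_r\to0$.

**Step 2: the directions where $Q_r$ is known.** By Lemma 4.2(b), almost everywhere
$$
V_{1/r}\to f,\qquad e^{irw}Q_r\to i\sqrt{f(\theta)f(\theta+\pi)} .
$$
Lemma 4.3 and Egorov's theorem provide distinct $\theta_1,\dots,\theta_k\in Z$ and a compact set $Z'\subseteq Z\setminus\{\theta_1,\dots,\theta_k\}$ such that both limits are uniform on $Z'$ and
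$$
\int_{Z'}f+\sum_jS(\{\theta_j\})\ge S(Z)-\varepsilon.\tag{4.6}
$$
Choose $N$ with $k/(2N)\le\varepsilon$ and $\sum_j|m_N(\theta_j)-m(\theta_j)|\le\varepsilon$. For large $r$, the windows $|\theta-\theta_j|\le N/r$ are disjoint, miss $Z'$, and lie in $\{\chi=1\}$.

**Step 3: the remaining directions.** Let $E_r$ be $E$ with $Z'$ and the windows removed. Lemma 4.2 and (4.6) give $\limsup\int_{E_r}V_{1/r}\le3\varepsilon$. By (4.3), $|Q_r|\le12\sqrt{V_{1/r}(\theta)V_{1/r}(\theta+\pi)}$. The Cauchy–Schwarz inequality now gives
$$\limsup_{r\to\infty}\int_{E_r}|Q_r|\le12\sqrt{3\varepsilon P}.$$

**Step 4: conclusion.** By (4.6), the sum of $m(\theta)$ over directions other than the $\theta_j$ is at most $\varepsilon$, and $\int_{Z\setminus Z'}\sqrt{f(\theta)f(\theta+\pi)}\le\sqrt{\varepsilon P}$. Use Lemma 4.5(b) on the windows and the uniform limit on $Z'$. Since $\varepsilon$ is arbitrary,
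$$
\int_0^{2\pi}Q_r\,d\theta=\int e^{-irw}\nu_0(dw)+i\int e^{-irw}\nu_1(dw)+o(1).
$$
Take real parts and apply (4.1) and Lemma 4.4. ∎

## 5 Resonant zones and bounded scale effects

### 5.1 The classification

Let $\Delta$ be $P$ minus the total mass of $\nu_0+\nu_1$. Then
$$
\Psi(r)=\Delta+\int(1-\cos rw)\,d\nu_0+\int(1-\sin rw)\,d\nu_1.\tag{5.1}
$$

**Lemma 5.1 (zones whose whole boundary interferes).** We have $\Delta\ge0$, with equality if and only if $A$ is centrally symmetric and its extreme points lie on a circle. In that case $\nu_1=l_0\delta_D$, where $l_0$ is the length of the set of extreme points.

*Proof.* The inequalities
$$m(\theta)\le\tfrac12\big(S(\{\theta\})+S(\{\theta+\pi\})\big),\qquad \sqrt{f(\theta)f(\theta+\pi)}\le\tfrac12\big(f(\theta)+f(\theta+\pi)\big)$$
give $\Delta\ge0$. Equality forces three things:

- $S$ has no singular continuous part;
- almost everywhere, $f$ is $\pi$-periodic and vanishes off $Z$;
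- $I(\theta)=I^*(\theta)$ for each edge.

So $S$ is $\pi$-periodic and $A$ is centrally symmetric. Put its centre at $0$, so that $I^*=-I$.

Each edge is then bisected by the perpendicular from $0$, so $|x|^2$ has equal values at its two ends. At almost every boundary point off the edges, the normal direction lies in $Z$, and hence $x\cdot e_\theta^\perp=0$. The arc-length derivative of the Lipschitz function $|x|^2$ vanishes at such points. Integrating along the boundary shows that $|x|$ is the same at all extreme points.

Conversely, let the extreme points be $\{\frac D2e_\theta:\theta\in E\}$, with $E$ closed and $\pi$-periodic. Then $E\subseteq Z$. On $E$ we have $w=D$, and $f=D/2$ almost everywhere. The rest of the boundary consists of pairs of edges with $I=I^*$. Thus $\Delta=0$ and $\nu_1=l_0\delta_D$. ∎

**Theorem 5.2 (resonance).** A planar convex body satisfies $\liminf_{r\to\infty}r^3g(r)=0$ if and only if it is resonant.

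*Proof.* By Theorem 4.1 the condition is $\liminf\Psi=0$, which requires $\Delta=0$. In that case
$$\Psi(r)=\sum_jm_j(1-\cos rw_j)+l_0(1-\sin rD),$$
with summable $m_j>0$. The lower limit is zero exactly when every finite set of the phases $rw_j$ can be made to tend to $0$ modulo $2\pi$, together with $rD\to\pi/2$ if $l_0>0$. By (S4), this is always possible when $l_0=0$. When $l_0>0$, it is possible exactly when $n_0\pi/2\in2\pi\mathbb Z$ in every relation $n_0D+\sum n_jw_j=0$. ∎

**Example (a trimmed disc).** Intersect a disc of diameter $1$ with a centred strip of width $w<1$. The result is resonant if $w$ is irrational or $w=4/5$. It is not resonant if $w=1/2$.

### 5.2 Complete indeterminacy

For resonant $A$, let $\Lambda$ be the countable additive group generated by the locations of the atoms of $\nu_0+\nu_1$. Call positive scales $T_1,\dots,T_n$ **independent** if $\sum T_ix_i=0$ with all $x_i\in\Lambda$ forces all $x_i=0$. This excludes countably many hyperplanes. For a square, regular hexagon or disc it means linear independence over $\mathbb Q$.

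**Theorem 5.3 (arbitrary correlations at prescribed scales).**

(a) If $A$ is resonant and $T_1,\dots,T_n$ are independent, then every $\rho^*\in(-1,1)^{n+1}$ equals $(\rho(0),\rho(T_1),\dots,\rho(T_n))$ for some isotropic fields.

(b) Suppose $A$ is a square or a regular hexagon, or its filter has a zero. Then $(\rho(T),\rho(\lambda T))$ takes every value in $(-1,1)^2$, for all $T>0$ and $\lambda>1$.

*Proof.* (a) Here $\Psi$ is an absolutely convergent trigonometric series with mean $P$ and infimum $0$. For any reals $u_1,\dots,u_n$, independence and (S4) give a sequence $r\to\infty$ with $\Psi(T_ir)\to\Psi(u_i)$ for all $i$. Choose $u_j$ with $\Psi(u_j)>P/2$, and the other $u_i$ with $\Psi(u_i)$ arbitrarily small. By Theorem 4.1, for each $\eta>0$ and $1\le j\le n$ there is $r_j>0$ with
$$g(T_jr_j)>0,\qquad g(T_ir_j)\le\eta\,g(T_jr_j)\quad(1\le i\le n,\ i\ne j).$$
Put $a_j=1/g(T_jr_j)$, $a_0=\eta^{-1}\sum_{j\ge1}a_j$ and $T_0=0$. Choose $r_0$ so large that $a_0g(T_ir_0)\le\eta$ for all $i\ge1$. The matrix
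$$
W_{ij}=\frac{a_jg(T_ir_j)}{\sum_ka_kg(T_ir_k)}\qquad(0\le i,j\le n)
$$
tends to the identity as $\eta\to0$. So $\kappa=W^{-1}\rho^*$ lies in $(-1,1)^{n+1}$ for small $\eta$. By (3.1), the measure
$$\mathsf M=\sum_{j=0}^na_j\begin{pmatrix}1&\kappa_j\\ \kappa_j&1\end{pmatrix}\delta_{r_j}$$
has correlation vector $W\kappa=\rho^*$.

(b) By Theorem 3.1 it suffices to show $q_-=0$. Filters with a zero were treated in Corollary 3.2. For a square or regular hexagon with opposite sides at distance $w$, we have $\Psi(r)=P(1-\cos rw)$. Along $r_k=2\pi k/(\lambda w)$ we get $\Phi(\lambda r_k)\to0$. But $\Phi(r_k)\not\to0$, because $1/\lambda$ is not an integer. Hence $q_-=0$. ∎

### 5.3 Boundedness and continuity

**Theorem 5.4 (bounded and continuous scale effects).** Let $A$ be a planar convex body.

(a) $\Omega(\lambda)$ is finite for all $\lambda>1$ if and only if $g>0$ and $A$ is not resonant. In that case $0\le\Omega(\lambda)-\frac32\log\lambda\le C_A$.

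(b) $\Omega(\lambda)\to0$ as $\lambda\downarrow1$ if and only if $g>0$ and $\int e^{irw}\,d(\nu_0+\nu_1)\to0$ as $r\to\infty$.

*Proof.* (a) Necessity follows from Corollary 3.2 and Theorem 5.3(a). Under the two conditions, Theorems 4.1 and 5.2 show that $g(r)$ is comparable to $(1+r)^{-3}$. Thus $q_+\le C$ and $q_-\ge C^{-1}\lambda^{-3}$, with $C$ independent of $\lambda$. This gives the upper bound. For the lower bound, $q_-^{\,k}g(1)\le g(\lambda^k)=O(\lambda^{-3k})$ forces $q_-\le\lambda^{-3}$, while $q_+\ge1$.

(b) We use a classical fact. If a finite complex measure $\mu$ satisfies $\int e^{irw}d\mu\to0$ as $r\to+\infty$, then so does every finite measure absolutely continuous with respect to $|\mu|$. This is immediate when the density with respect to $\mu$ is a trigonometric polynomial, and those are dense in $L^1(|\mu|)$.

Let $\mu$ be $\frac12(\nu_0-i\nu_1)$ plus its conjugate reflected to the negative axis. Then $P-\Psi(r)=\int e^{irw}d\mu$, and on $(0,\infty)$ the measures $|\mu|$ and $\nu_0+\nu_1$ have the same null sets. So the Fourier condition in (b) is equivalent to $\Phi(r)\to P$.

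If $g>0$ and $\Phi\to P$, then $g(\lambda r)/g(r)\to1$ uniformly in $r$ as $\lambda\downarrow1$. Hence $\Omega(\lambda)\to0$.

Conversely, suppose $\Omega(\lambda)\to0$. Then $g>0$, and $|\log(g(\lambda r)/g(r))|\le2\Omega(\lambda)$ because $q_-\le1\le q_+$. So the ratio of $\Phi(R)$ to the mean of $\Phi$ over $[R,(1+\varepsilon)R]$ tends to $1$ as $\varepsilon\to0$, uniformly in $R$. Lemma 3.3 gives $\Phi(R)\to P$. ∎

### 5.4 A consequence for lattice points

Let $\mathcal V(T)$ be the variance of the number of integer points in $TA$ after a uniform rotation and a uniform translation modulo $\mathbb Z^2$. Travaglini & Tupputi (2016) call $A$ $L^2$-irregular when $\liminf_{T\to\infty}\mathcal V(T)/T=0$. They identify these bodies when the boundary is piecewise smooth.

**Corollary 5.5 (all $L^2$-irregular planar convex bodies).** A planar convex body is $L^2$-irregular if and only if it is the convex hull of a closed, centrally symmetric, length-zero subset of a circle.

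*Proof.* Parseval's identity and Theorem 4.1 give
$$
\frac{4\pi^3\mathcal V(T)}T=\sum_{k\in\mathbb Z^2\setminus\{0\}}\frac{\Phi(2\pi T|k|)}{|k|^3}=\sum_{k\ne0}\frac{\Psi(2\pi T|k|)}{|k|^3}+o(1).
$$
All terms are non-negative, and $\min_x(2-\sin x-\sin2x)>0$. By (5.1), the terms with $|k|=1,2$ keep the sum away from zero unless $\Delta=0$ and $\nu_1=0$. If both vanish, the sum is an absolutely convergent series of terms $a(1-\cos\beta T)$, and its lower limit is zero by (S4). Lemma 5.1 identifies this case. ∎

## 6 Speed limits: triangles, polygons and obstructions

Since $rg'/g=r\Phi'/\Phi-3$, Corollary 3.2 shows that a zone has a speed limit exactly when $g>0$ and $r\Phi'/\Phi$ is bounded.

### 6.1 One bound for all triangles

**Theorem 6.1 (universal speed limit).** There is an absolute constant $C_*$ such that every triangle, and every design made of triangles of any shapes and sizes, satisfies
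$$|z(T')-z(T)|\le C_*\,|\log(T'/T)|$$
for all isotropic fields and all $T,T'>0$ at which $z$ is defined.

*Proof.* Let $R(\varphi)$ be the length of the longest chord with direction $\varphi$. That chord joins a vertex to the opposite side. Among lines of this direction, the chord length is a tent function of $p$, with height $R$ and base $2|A|/R$. By (3.2),
$$
\Phi(r)=2|A|\int_0^\pi\frac{H(rR)}R\,d\varphi>0,\qquad r\Phi'(r)=2|A|\,r\int_0^\pi J_2(rR)\,d\varphi .
$$
After rescaling the triangle we may take $r=1$. We claim that
$$
\Big|\int_0^\pi J_2(R)\,d\varphi\Big|\le C_*\,\mathcal N,\qquad \mathcal N=\int_0^\pi\frac{H(R)}R\,d\varphi.\tag{6.1}
$$
All constants below are absolute. On $\{R\le1\}$, (S3) gives $|J_2(R)|\le CH(R)/R$. It remains to bound the integral over $\{R>1\}$, so assume $D>1$. Let $a$ be the smallest altitude, which falls on the side of length $D$.

*Lower bound.* On one side of the foot of this altitude there is a piece of the base of length at least $D/2$. If $t$ is the distance from the foot, then $R=\sqrt{a^2+t^2}$ and $d\varphi=aR^{-2}dt$. Hence
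$$
\mathcal N\ge ca\int_0^{D/2}\min\big(1,(a^2+t^2)^{-3/2}\big)dt\ge c'\min(a,1/a).
$$
For the last step, integrate up to $\frac12\max(1,a)\le D/2$.

*Upper bound when $a\le1$.* Measure $\varphi$ from the longest side. Then $R\sin\varphi\le a$, so $\{R>1\}$ has measure at most $\pi a$. Since $|J_2|\le1$, this proves (6.1).

*Upper bound when $a>1$.* Now $R>1$ everywhere. The directions split into at most six intervals on which $R=x\sec\psi$. Here $x\ge a$ is an altitude and $\psi$ ranges over a subinterval of $[0,\pi/2)$. Substitute $v=x\sec\psi$ and use
$$J_2(v)=\sqrt{2/(\pi v)}\cos(v-5\pi/4)+O(v^{-3/2}).$$
The error contributes $O(x^{-3/2})$. The main term is a constant times the integral of $\cos(v-5\pi/4)$ against the decreasing weight
$$xv^{-3/2}(v^2-x^2)^{-1/2}\le x^{-1}(v-x)^{-1/2}.$$
The part with $v\le x+1$ is at most $2/x$ in absolute value. So is the rest, by the second mean value theorem. The total is $O(1/a)$, which proves (6.1).

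Thus $|rg'/g+3|\le C_*$ for every triangle. For a design, $rg'/g$ is a convex combination of the values for its shapes and obeys the same bound. Corollary 3.2 gives $\mathfrak s\le C_*$. ∎

### 6.2 A necessary and sufficient condition for polygons

**Theorem 6.2 (polygons with a speed limit).** A convex polygon has a speed limit if and only if any two distinct parallel sides have disjoint orthogonal projections on their common direction. Sides are taken to be closed.

*Proof.* If two such projections overlap in positive length, then $\nu_0$ has an atom. Theorem 5.4(b) then rules out even continuity. Assume there is no such overlap. Then $\Phi\to P$ by Theorem 4.1 and $g>0$ by (S5). A speed limit exists exactly when $\Phi'(r)=O(1/r)$ at infinity.

The divergence theorem gives a sum over ordered pairs of sides:
$$
\Phi(r)=\frac12\sum_{e,e'}(n_e\cdot n_{e'})N_{ee'}(r),\qquad N_{ee'}(r)=r\int_e\int_{e'}J_0(r|x-y|)\,ds_y\,ds_x.
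$$

*Equal sides.* If $e$ has length $l$, then $N_{ee}=2l\big(\int_0^{rl}J_0-J_1(rl)\big)$. So $N_{ee}'=2lJ_1(rl)/r=O(r^{-3/2})$.

*Non-parallel sides.* The difference $\zeta=x-y$ ranges over a parallelogram, with constant Jacobian. Apply the divergence theorem to
$$rJ_0(r|\zeta|)=\operatorname{div}\big(\zeta J_1(r|\zeta|)/|\zeta|\big)$$
and differentiate in $r$. This expresses $N'_{ee'}$ as a linear combination of four integrals $p\int J_1'(r\sqrt{p^2+t^2})\,dt$ over bounded intervals. Terms with $p=0$ vanish. For $p\ne0$, the Bessel expansion supplies a factor $r^{-1/2}$. The phase $\sqrt{p^2+t^2}$ has positive second derivative, so van der Corput's lemma supplies another. Hence $N'_{ee'}=O(1/r)$.

*Parallel sides at distance $p>0$.* Let $\tau(t)$ be the density of the tangential component of $x-y$ under $ds_x\,ds_y$. It is continuous, piecewise linear and compactly supported. After choosing an orientation, its support lies in $[0,\infty)$. With $v=\sqrt{p^2+t^2}$ and $k(v)=\tau(t)/t$,
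$$
N_{ee'}=r\int_p^\infty k(v)J_0(rv)\,v\,dv=-k(p+)\,pJ_1(rp)-\int_p^\infty k'(v)\,vJ_1(rv)\,dv .
$$
Near $p$ the function $k$ equals $1$ if the projections touch and $0$ if they are disjoint. Differentiate in $r$ and integrate by parts on each smooth piece of $k'$. This gives
$$N'_{ee'}=-k(p+)\,p^2J_1'(rp)+O(r^{-3/2}).$$

Let $p_j$ be the distances for the unordered pairs whose projections touch. Adding the three cases,
$$
r\Phi'(r)=\sqrt{\frac{2r}\pi}\sum_jp_j^{3/2}\cos\Big(rp_j-\frac\pi4\Big)+O(1).
$$
If the sum is empty, this is bounded. Otherwise it is unbounded, since (S4) lets all the $rp_j$ tend to $0$ modulo $2\pi$. ∎

### 6.3 Symmetry and smoothness as obstructions

**Theorem 6.3 (no speed limit for symmetric or smooth zones).** If a convex body is centrally symmetric or has $C^2$ boundary, then $\mathfrak s(A)=\infty$.

*Proof.* Suppose $\mathfrak s(A)<\infty$. Then $|rg'|\le Cg$, so $g'(r)=O(r^{-4})$. Inverting (3.3) and integrating by parts gives
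$$
\gamma(t)=-\frac{|A|^2}{2\pi t}\int_0^\infty g'(r)\,rJ_1(rt)\,dr .
$$
After two differentiations in $t$ the integrand is $O(r^{-3/2})$, locally uniformly for $t>0$. Thus $\gamma\in C^2(0,\infty)$.

Let $\sigma$ be the distribution of the chord length $\ell$ under $dL$. By (3.2), $\sigma$ has the continuous density $\pi\gamma''$ on $(0,\infty)$. This density vanishes beyond $D$, and so also at $D$. We contradict these properties in each case.

*Smooth boundary.* The body contains two discs of some radius $a>0$, centred on a diameter and tangent to the boundary at its ends. Consider the lines that make an angle at most $\delta$ with this diameter and pass within $\delta$ of its midpoint. They have measure $4\delta^2$. For small $\delta$ each has
$$\ell\ge(D-2a)\cos\delta+2\sqrt{a^2-C\delta^2}\ge D-C'\delta^2.$$
Hence $\sigma([D-t,D])\ge ct$ for small $t$, and the density cannot vanish at $D$.

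*Central symmetry.* Normalize so that the centre is $0$ and the largest centred disc in $A$ is the unit disc, touching $\partial A$ at $\pm(1,0)$. Near these points the boundary is $\pm(1-\psi(y),y)$, where $\psi$ is convex and $0\le\psi(y)\le y^2$. Convexity gives $|\psi'(y)|\le4|y|$ almost everywhere near $0$.

The chord from $(1-\psi(y),y)$ to $-(1-\psi(y'),y')$ has length
$$
\ell(y,y')=\sqrt{(2-\psi(y)-\psi(y'))^2+(y+y')^2}.
$$
On a small disc $y^2+y'^2\le\delta_0^2$, (S2) gives $dL\ge c\,dy\,dy'$. On the disc of radius $\delta\le\delta_0$, the function $\ell$ is $C\delta$-Lipschitz.

When $y=y'$ the chord passes through the centre, so $\ell\ge2$. When $y=-y'$ we have $\ell\le2$. Each circle of radius $\delta\le\delta_0$ therefore contains a point with $\ell=2$. If $\delta\ge\sqrt t$, an arc of length $ct/\delta$ around that point has $|\ell-2|\le t$. Consequently
$$
\sigma([2-t,2+t])\ge c\,t\int_{\sqrt t}^{\delta_0}\frac{d\delta}\delta .
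$$
Letting $t\to0$ shows that the density is unbounded near $2$, a contradiction. ∎

## 7 Discussion

### 7.1 Main contributions

The three questions of Section 1.2 have different answers, and familiar shapes separate them.

| Zone shape | $\Omega(\lambda)$ always finite | $\Omega(\lambda)\to0$ as $\lambda\downarrow1$ | Speed limit |
|---|---|---|---|
| Disc, rectangle, regular hexagon | no | no | no |
| Rhombus other than a square | yes | no | no |
| Ellipse other than a disc | yes | yes | no |
| Triangle, regular pentagon | yes | yes | yes |

For the rhombus, opposite sides have overlapping projections but the vertices are not on a circle. For the ellipse, $Z$ is finite and $\nu_0=\nu_1=0$. Its filter is positive because it averages the filter of a disc over an interval of radii.

### 7.2 Implications for spatial analysis

Of the three regular grids, only the triangular one guarantees that nearby mesh sizes give nearby correlations for all isotropic fields. Theorem 6.1 extends the guarantee to any finite triangulation that is enlarged as a whole, however thin its triangles. For such designs, a geometric sequence of scales with ratio $\lambda$ determines $z$ at every intermediate scale to within $\frac12C_*\log\lambda$. A comparable statement for squares or hexagons needs further assumptions on the fields.

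### 7.3 Limitations

**Worst-case spectra.** The extremal fields have concentrated spectra. For squares and hexagons, large changes at nearby scales come from wavelengths much shorter than the zone. We make no claim that such fields are typical.

**Orientation.** Isotropy or random rotation is needed. The transform of the triangle with vertices $(0,0),(1,0),(0,1)$ vanishes at $(2\pi,-2\pi)$. Waves in that direction defeat any bound for a fixed orientation, by the argument of Corollary 3.2.

**What remains undetermined.** We have not computed the best $C_*$, which is at least $\frac32$ by Theorem 5.4. Theorems 6.2 and 6.3 do not decide the existence of a speed limit for every asymmetric curved body with corners. Non-convex zones, higher dimensions and sampling error are not treated.

## References

- Beretti, T. (2024). The Fourier transform of planar convex bodies and discrepancy over intervals of rotations. arXiv:2408.15412.
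- Brandolini, L., Colzani, L., & Travaglini, G. (1997). Average decay of Fourier transforms and integer points in polyhedra. *Arkiv för Matematik*, 35, 253–275.
- Brandolini, L., Rigoli, M., & Travaglini, G. (1998). Average decay of Fourier transforms and geometry of convex sets. *Revista Matemática Iberoamericana*, 14, 519–560.
- Brandolini, L., & Travaglini, G. (2021). Irregularities of distribution and geometry of planar convex sets. arXiv:2104.12017.
- Brown, L., Schreiber, B. M., & Taylor, B. A. (1973). Spectral synthesis and the Pompeiu problem. *Annales de l'Institut Fourier*, 23(3), 125–154.
- Ciccariello, S. (1985). Deviations from the Porod law due to parallel equidistant interfaces. *Acta Crystallographica A*, 41, 560–568.
- Cooke, R. G. (1937). A monotonic property of Bessel functions. *Journal of the London Mathematical Society*, 12, 180–185.
- Guo, J. (2026). Convex counterexamples to the Schiffer and Pompeiu conjectures in dimensions 2–18, 20, and 21. arXiv:2609.35419.
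- Huang, X. (2026). A unified theory of scale. arXiv:2611.38433.
- Podkorytov, A. N. (1991). The asymptotic of a Fourier transform on a convex curve. *Vestnik Leningrad University: Mathematics*, 24, 57–65.
- Porod, G. (1951). Die Röntgenkleinwinkelstreuung von dichtgepackten kolloiden Systemen. *Kolloid-Zeitschrift*, 124, 83–114.
- Santaló, L. A. (1976). *Integral Geometry and Geometric Probability*. Addison-Wesley.
- Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory* (2nd ed.). Cambridge University Press.
- Travaglini, G., & Tupputi, M. R. (2016). A characterization theorem for the $L^2$-discrepancy of integer points in dilated polygons. *Journal of Fourier Analysis and Applications*, 22, 675–693. arXiv:1504.03251.
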